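\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\irc}{\textsf{IR-calc}\xspace}
\newcommand{\dirc}{\textsf{D-IR-calc}\xspace}
\newcommand{\ecalculus}{$\forall$\textsf{Exp+Res}\xspace}
\newcommand{\epr}{\textsf{EPR}\xspace}
\newcommand{\ax}{\mathsf{ax}}
\newcommand{\ins}{\mathsf{inst}}
\newcommand{\on}{\mathord{\upharpoonright}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{A Direct Proof that \textsf{IR-calc} is Sound and Complete for DQBF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Beyersdorff, Chew, Schmidt and Suda showed that the calculus \irc, lifted to dependency quantified Boolean formulas (DQBF) in Skolem form with a CNF matrix, refutes exactly the false formulas. Their proof passes through first-order logic, Herbrand's theorem and ordered resolution. We give a short proof that stays inside the calculus and quotes no other result, not even the completeness of propositional resolution. For soundness we substitute Skolem functions into a derivation, after which two of the three rules merely fix arguments of a constant function. For completeness we read Skolem functions off a minimal set of literals that meets every derivable clause. The proof also covers the lifted version of \ecalculus.
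\end{abstract}

\section{Introduction}

In a dependency quantified Boolean formula (DQBF), each existential variable comes with a list of the universal variables it may depend on. Quantified Boolean formulas (QBF) are the case in which these lists are nested. Dropping that restriction raises the complexity of the decision problem from $\mathsf{PSPACE}$ to $\mathsf{NEXPTIME}$~\cite{PRA01}, and a proof system for QBF need not survive the change.

Balabanov, Chiang and Jiang~\cite{BalCJ14} found that Q-resolution loses completeness. Beyersdorff, Chew, Schmidt and Suda~\cite{BCSS16} (see also~\cite{BBCSS19}) then gave counterexamples for universal and long-distance resolution. Their main theorem is positive: \dirc, the DQBF version of \irc~\cite{BCJ14}, is sound and refutationally complete for DQBFs in Skolem form with a CNF matrix. They note that the same holds for the DQBF version of \ecalculus~\cite{JM15}.

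The purpose of this note is to give a simpler proof of this theorem, in the same generality. The existing arguments known to us move the question to another system.
\begin{itemize}
\item The proof in~\cite{BCSS16} translates the formula into the first-order fragment \epr. It simulates \dirc in first-order resolution and, for the converse, uses Herbrand's theorem and the completeness of ordered resolution~\cite{BG01}. Egly~\cite{Egly16} proves the soundness of \irc for QBF by a similar simulation.
\item A more elementary route uses the propositional expansion of a DQBF (for background see~\cite{BKB06,BalCJ14,Bli19}). One shows that the expansion is satisfiable exactly when the DQBF is true, invokes the completeness of propositional resolution, and transfers the resulting refutation to \dirc. Soundness needs a further argument, because partially annotated literals do not occur in the expansion; for instance, one replaces each line by all its full instances and simulates the rules on these.
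\item Chew and Peitl~\cite{CP25} simulate \dirc in a sound Frege system with conditional extension variables, which yields soundness once more.
\end{itemize}

Our proof has no second system, and it never transforms one derivation into another. Soundness is a single induction, with one line for each rule. Completeness is a single extremal choice, made among the annotated literals of \dirc itself. It needs no ordering and no induction on variables or clauses. In particular it does not rest on the completeness of propositional resolution, which is recovered as the case without universal variables.

The ingredients have precedents, and we claim only the proof assembled from them. Reading an annotated variable as a Skolem function with some arguments fixed is the semantic counterpart of reading annotations as substitutions~\cite{BCSS16,Egly16}, and it also underlies the extension variables of~\cite{CP25}. The clauses $C^\alpha$ used below are those of the expansion. That a minimal set meeting a resolution-closed family of clauses contains no complementary pair is a known idea from propositional logic; see Bezem~\cite{Bez90} for extremal arguments proving the completeness of ground resolution.

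\section{Preliminaries}

A \emph{clause} is a finite set of literals, and $\bot$ is the empty clause. A clause is \emph{tautological} if it contains a variable together with its negation. A \emph{DQBF} $\Pi\cdot\psi$ has a prefix $\Pi$, which specifies disjoint finite sets $Y$ of universal and $X$ of existential variables and a set $Y_x\subseteq Y$ for each $x\in X$. Its matrix $\psi$ is a finite set of clauses over $X\cup Y$. For $l\in\{x,\neg x\}$ with $x\in X$ we put $Y_l=Y_x$.

An \emph{assignment} is a partial map from $Y$ to $\{0,1\}$. The letter $\alpha$ always denotes a total one. We write $\sigma\on Z$ for the restriction of $\sigma$ to the variables in $Z$. The assignment $\sigma\tau$ agrees with $\sigma$ wherever $\sigma$ is defined, and with $\tau$ elsewhere. This operation is associative, since in any product the leftmost defined value is taken.

A family $F$ of \emph{Skolem functions} $f_x\colon\{0,1\}^{Y_x}\to\{0,1\}$, $x\in X$, extends each $\alpha$ to all variables by $\alpha_F(x)=f_x(\alpha\on Y_x)$. We call $F$ a \emph{model} if $\alpha_F$ satisfies $\psi$ for every $\alpha$. The DQBF is \emph{true} if it has a model, and \emph{false} otherwise.

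An \emph{annotated literal} $l^\sigma$ consists of an existential literal $l$ and an assignment $\sigma$ whose domain is contained in $Y_l$. There are finitely many of them. The lines of \dirc are sets of annotated literals, and its rules, taken from~\cite{BCSS16}, are shown in Fig.~\ref{fig:rules}. A \emph{refutation} is a derivation of $\bot$.

\begin{figure}[t]
\centering
\fbox{\parbox{0.95\textwidth}{
\[
\frac{}{\;\ax(C)\;}\ \text{(Axiom)}
\qquad\qquad
\frac{D}{\;\ins_\tau(D)\;}\ \text{(Instantiation)}
\]
\[
\frac{\;\{x^\sigma\}\cup D_1\qquad\{\neg x^\sigma\}\cup D_2\;}{D_1\cup D_2}\ \text{(Resolution)}
\]
Here $C\in\psi$ is not tautological, $\tau$ is any assignment, and
\begin{align*}
\ax(C)&=\{\,l^{\tau_C\on Y_l}\mid l\in C\text{ existential}\,\},\\
\ins_\tau(D)&=\{\,l^{(\sigma\tau)\on Y_l}\mid l^\sigma\in D\,\},
\end{align*}
where $\tau_C$ is the smallest assignment falsifying all universal literals of $C$.
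}}
\caption{The calculus \dirc}
\label{fig:rules}
\end{figure}

Suppose that $C\in\psi$ is not tautological and that $\alpha$ falsifies all its universal literals. Then $\alpha$ extends $\tau_C$, so two steps derive
\begin{equation}\label{eq:full}
C^\alpha \;:=\; \ins_\alpha(\ax(C)) \;=\; \{\,l^{\alpha\on Y_l}\mid l\in C\text{ existential}\,\}.
\end{equation}
The lifted calculus \ecalculus has these clauses $C^\alpha$ as its axioms and Resolution as its only rule.

\section{Soundness and completeness without translation}

Fix a DQBF $\Pi\cdot\psi$. We begin with soundness, so suppose that it has a model~$F$.

For a function $g\colon\{0,1\}^Y\to\{0,1\}$ and an assignment $\sigma$, let $g[\sigma]$ be the function $\alpha\mapsto g(\sigma\alpha)$, in which the arguments assigned by $\sigma$ are fixed. Fixing arguments commutes with disjunction and negation, leaves constant functions unchanged, and satisfies $g[\sigma][\tau]=g[\sigma\tau]$ by associativity.

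For a literal $l$, let $\sem{l}$ be the function $\alpha\mapsto\alpha_F(l)$. Put $\sem{l^\sigma}=\sem{l}[\sigma]$, and interpret a clause, annotated or not, as the disjunction of the functions of its literals. That $F$ is a model means $\sem{C}\equiv1$ for all $C\in\psi$. If $l$ is existential, then $\sem{l}$ depends only on $Y_l$, so $\sem{l^{\rho\on Y_l}}=\sem{l}[\rho]$ for every assignment $\rho$.

We show by induction on derivations that $\sem{D}\equiv 1$ for every derivable $D$.
\begin{description}
\item[Axiom.] The universal literals of $C$ become $0$ under $\tau_C$, so
\[
\sem{\ax(C)}=\bigvee_{l\in C\text{ existential}}\sem{l}[\tau_C]=\sem{C}[\tau_C]\equiv1.
\]
\item[Instantiation.] If $\sem{D}\equiv1$, then
\[
\sem{\ins_\tau(D)}=\bigvee_{l^\sigma\in D}\sem{l}[\sigma\tau]=\bigvee_{l^\sigma\in D}\sem{l}[\sigma][\tau]=\sem{D}[\tau]\equiv1.
\]
\item[Resolution.] At each $\alpha$ one of $\sem{x^\sigma}$ and $\sem{\neg x^\sigma}$ is $0$. If both premises have value~$1$ there, then so does $\sem{D_1}$ or $\sem{D_2}$, and hence $\sem{D_1\cup D_2}$.
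\end{description}
Since $\sem{\bot}\equiv0$, the empty clause is not derivable. This proves the first half of the result.

\begin{theorem}\label{thm:sound}
\dirc is sound: a true DQBF has no refutation.
\end{theorem}

For completeness, suppose that $\bot$ is not derivable. We construct a model. The set of all annotated literals meets every derivable clause, since none of these is empty. This set is finite, so we may choose
\begin{center}
an inclusion-minimal set $M$ of annotated literals\\ that meets every derivable clause.
\end{center}

The set $M$ contains no complementary pair. Indeed, suppose that both $x^\sigma$ and $\neg x^\sigma$ belong to $M$. Neither can be removed, so there are derivable clauses $D$ and $D'$ with
\[
D\cap M=\{x^\sigma\}\qquad\text{and}\qquad D'\cap M=\{\neg x^\sigma\}.
\]
Their resolvent $(D\setminus\{x^\sigma\})\cup(D'\setminus\{\neg x^\sigma\})$ is derivable and misses $M$, a contradiction.

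Now define $F$ by
\[
f_x(\sigma)=1\iff x^\sigma\in M\qquad\text{for } x\in X,\ \sigma\in\{0,1\}^{Y_x}.
\]
Then $\alpha_F$ satisfies an existential literal $l$ whenever $l^{\alpha\on Y_l}\in M$. For positive $l$ this is the definition, and for negative $l$ it holds because $M$ has no complementary pair.

Take any $\alpha$ and any $C\in\psi$. If $C$ is tautological, or if $\alpha$ satisfies one of its universal literals, then $\alpha_F$ satisfies $C$. Otherwise the clause $C^\alpha$ in~\eqref{eq:full} is derivable and therefore meets $M$. So $l^{\alpha\on Y_l}\in M$ for some existential $l\in C$, and again $\alpha_F$ satisfies $C$. Hence $F$ is a model, which proves the second half.

\begin{theorem}\label{thm:complete}
\dirc is complete: every false DQBF has a refutation.
\end{theorem}

Both statements also hold for the lifted \ecalculus. By~\eqref{eq:full}, every clause derivable in that calculus is derivable in \dirc, so Theorem~\ref{thm:sound} gives its soundness. The proof of Theorem~\ref{thm:complete} used only that the derivable clauses include every $C^\alpha$ and are closed under Resolution. It therefore applies word for word to derivability in \ecalculus.

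\begin{thebibliography}{99}

\bibitem{BG01}
Bachmair, L., Ganzinger, H.: Resolution theorem proving. In: Handbook of Automated Reasoning, vol.~I, pp.~19--99. Elsevier and MIT Press (2001)

\bibitem{BalCJ14}
Balabanov, V., Chiang, H.J.K., Jiang, J.H.R.: Henkin quantifiers and Boolean formulae: A certification perspective of DQBF. Theor. Comput. Sci. 523, 86--100 (2014)

\bibitem{BBCSS19}
Beyersdorff, O., Blinkhorn, J., Chew, L., Schmidt, R.A., Suda, M.: Reinterpreting dependency schemes: Soundness meets incompleteness in DQBF. J. Autom. Reasoning 63(3), 597--623 (2019)

\bibitem{BCJ14}
Beyersdorff, O., Chew, L., Janota, M.: On unification of QBF resolution-based calculi. In: MFCS 2014, Part II, pp.~81--93. Springer (2014)

\bibitem{BCSS16}
Beyersdorff, O., Chew, L., Schmidt, R.A., Suda, M.: Lifting QBF resolution calculi to DQBF. In: SAT 2016, pp.~490--499. Springer (2016). arXiv:1604.08058

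\bibitem{Bez90}
Bezem, M.: Completeness of resolution revisited. Theor. Comput. Sci. 74, 227--237 (1990)

\bibitem{Bli19}
Blinkhorn, J.L.: Quantified Boolean Formulas: Proof Complexity and Models of Solving. Ph.D. thesis, University of Leeds (2019)

\bibitem{BKB06}
Bubeck, U., Kleine B\"uning, H.: Dependency quantified Horn formulas: Models and complexity. In: SAT 2006, pp.~198--211. Springer (2006)

\bibitem{CP25}
Chew, L., Peitl, T.: Better extension variables in DQBF via independence. In: SAT 2025. LIPIcs, vol.~341, article 11 (2025). arXiv:2505.20069

\bibitem{Egly16}
Egly, U.: On stronger calculi for QBFs. arXiv:1604.06483 (2016)

\bibitem{JM15}
Janota, M., Marques-Silva, J.: Expansion-based QBF solving versus Q-resolution. Theor. Comput. Sci. 577, 25--42 (2015)

\bibitem{PRA01}
Peterson, G., Reif, J., Azhar, S.: Lower bounds for multiplayer noncooperative games of incomplete information. Comput. Math. Appl. 41, 957--992 (2001)

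\end{thebibliography}
\end{document}
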